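# Oscillations in the large deviations of truncated linear statistics in the one-dimensional one-component plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ harmonically confined charges on a line with Coulomb repulsion of fixed strength $\alpha>0$. Let $s$ be the sum of the $\kappa N$ rightmost positions divided by $N$, with $\kappa$ bounded away from $0$ and $1$. Flack, Majumdar and Schehr found that its density behaves as $\mathcal P_{N,\kappa}(s)\simeq e^{-N^3\phi_\kappa(s)}$, with five phases separated by third-order transitions. We prove that this form can be differentiated twice, but not three times. The first two derivatives of $-N^{-3}\ln\mathcal P_{N,\kappa}$ converge uniformly to those of $\phi_\kappa$. Inside the three intermediate phases, the third derivative is asymptotic to $\phi_\kappa'''$ times a factor that oscillates with $N$ and $s$. The oscillation is present for every $\alpha>0$, and its amplitude diverges as $\alpha\to\infty$. It comes from a periodic entire function of order three, which is therefore not a Jacobi theta function. We also obtain $\mathcal P_{N,\kappa}$ up to a factor $1+o(1)$ inside all five phases, and show that Lee–Yang zeros come within $O(1/N)$ of every point of the intermediate phases.

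## 1. Introduction

The one-dimensional one-component plasma, or jellium, describes $N$ equal charges on a line in a uniform background of the opposite sign. The background acts as a harmonic trap, and the Boltzmann weight is $e^{-\beta E}$ with

$$\beta E=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j| ,\qquad \alpha>0 .\tag{1}$$

For ordered positions $x_1<\dots<x_N$ this is a sum of squares [1],

$$\beta E=\frac{N^2}{2}\sum_{i=1}^N\Big(x_i-\frac{2\alpha}{N}(2i-N-1)\Big)^2+\text{const}.\tag{2}$$

The macroscopic density is flat on $[-2\alpha,2\alpha]$. Microscopically, the jellium is a crystal at every temperature [2, 3], here with spacing $4\alpha/N$. Dhar et al. [4] found the limit law of the rightmost position $x_{\max}$. They obtained its left tail as $\exp[-|x|^3/(24\alpha)+O(x^2)]$, and its left large deviations up to an error $O(N^2)$ in the exponent. Edge limits for related backgrounds were constructed rigorously in [5].

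Truncated linear statistics were introduced for random matrices in [6]. For the jellium, Flack, Majumdar and Schehr [7] studied

$$s=\frac1N\sum_{i=(1-\kappa)N+1}^N x_i .\tag{3}$$

Let $\mathcal P_{N,\kappa}$ be the density of $s$. By a saddle-point argument they computed the large $N$ limit $\phi_\kappa$ of

$$\phi_{N,\kappa}(s)=-N^{-3}\ln\mathcal P_{N,\kappa}(s),\tag{4}$$

and found five phases separated by jumps of $\phi_\kappa'''$.

We will use their result in a parametric form. Split the gas into a left and a right block, $b=l,r$, with fractions $\kappa_l=1-\kappa$ and $\kappa_r=\kappa$. For a chemical potential $\mu>0$, let $\nu_l,\nu_r,\Pi$ be the unique positive solution of

$$\nu_l+\nu_r=\frac{\mu}{4\alpha},\qquad \tfrac12\big[\nu_b^2-(\nu_b-\kappa_b)_+^2\big]=\Pi\quad(b=l,r).\tag{5}$$

The optimal charge density has a delta peak, to which block $b$ contributes the mass $\bar n_b=\min(\nu_b,\kappa_b)$. Set

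$$s=2\alpha\kappa(1-\kappa)-\kappa\mu+4\alpha\Pi,\qquad V=\kappa-\frac{\bar n_l\bar n_r}{\bar n_l+\bar n_r}\in[\kappa^2,\kappa].\tag{6}$$

For $\mu\le0$ take $\nu_b=\bar n_b=\Pi=0$ and $V=\kappa$. The map $\mu\mapsto s$ is a decreasing bijection of $\mathbb R$, and $s$ and $\mu$ will always be related in this way. The rate function is determined by $\phi_\kappa'(s)=-\mu$, with $\phi_\kappa=0$ at $\mu=0$.

With $\kappa_*=\min(\kappa,1-\kappa)$, the phase boundaries are $\mu=0$, $\mu_2=8\alpha\kappa_*$ and $\mu_3=2\alpha/\kappa_*$. In order of increasing $\mu$ they separate phases I, II, III and IV. Phase III is called IIIa for $\kappa>1/2$ and IIIb for $\kappa<1/2$.

We call a block *partly condensed* if $0<\nu_b<\kappa_b$. There are two such blocks in phase II, one in phase III, and none in phases I and IV. For such a block $\nu_b$ equals

$$\bar n(s)=\frac{\mu}{8\alpha}\ \ \text{(II)},\qquad \bar n(s)=\sqrt{\frac{\kappa_*\mu}{2\alpha}}-\kappa_*\ \ \text{(III)}.\tag{7}$$

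Our aim is to find how far the convergence $\phi_{N,\kappa}\to\phi_\kappa$ can be strengthened, and in particular whether it reaches the third derivative, which defines the transitions.

**Conventions.** We fix $\alpha>0$ and $0<\epsilon<1/2$, and write $\gamma=16\alpha^2$. Limits are taken along arbitrary sequences with $N\to\infty$, $\kappa N$ an integer, and $\epsilon\le\kappa\le1-\epsilon$. Constants may depend on $\alpha$ and $\epsilon$. The point $s$ may depend on $N$. We say it is *inside a phase* if it stays in that phase and $N$ times its distance to the phase boundaries tends to infinity.

Our main results are the following.

**Result 1 (two derivatives converge).** *Uniformly in $s\in\mathbb R$, including the phase boundaries,*

$$\phi_{N,\kappa}'-\phi_\kappa'=O\Big(\frac{\ln N}{N^2}\Big),\qquad \phi_{N,\kappa}''-\phi_\kappa''=O\Big(\frac1N\Big),\qquad \phi_{N,\kappa}'''=O(1).\tag{8}$$

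*The rate $1/N$ is optimal. On bounded sets of $s$, $\phi_{N,\kappa}-\phi_\kappa=O(N^{-2}\ln N)$.*

**Result 2 (the prefactor).** *There are positive constants $c,B$ and an entire function $\Theta$, depending only on $\alpha$, with the following properties. Inside phase I, $\mathcal P_{N,\kappa}(s)\sim c\sqrt{N^3/(2\pi\kappa)}\,e^{-N^3\phi_\kappa(s)}$. Inside the other phases,*

$$\mathcal P_{N,\kappa}(s)\sim\frac{4\alpha N^3\,\Pi}{c\sqrt{V(\bar n_l+\bar n_r)}}\;R_{\kappa_lN}(N\nu_l)\,R_{\kappa_rN}(N\nu_r)\;e^{-N^3\phi_\kappa(s)},\tag{9}$$

*where*

$$R_n(u)=\frac{B^u\,\Theta(u)}{\Gamma(u+1)^2}\ \ (u<n),\qquad R_n(u)=\frac{B^n\,\Gamma(2u-2n+1)}{n!\,\Gamma(2u-n+1)}\ \ (u>n).\tag{10}$$

*The function $\Theta$ has period $1$ and is positive on $\mathbb R$. It is never constant, since for every $\alpha>0$*

$$\ln\max_{|\mathrm{Im}\,u|\le y}|\Theta(u)|=\frac\gamma3y^3+O(y^2),\qquad y\to\infty.\tag{11}$$

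**Result 3 (the third derivative does not converge).** *Inside phases II and III,*

$$\phi_{N,\kappa}'''(s)=\phi_\kappa'''(s)\,\Omega\big(N\bar n(s)\big)+o(1),\qquad \Omega=1-\frac1\gamma(\ln\Theta)''' .\tag{12}$$

*Here $\phi_\kappa'''(s)\neq0$, and $\Omega$ is a non-constant periodic function of mean $1$. As $\alpha\to\infty$, $\Omega(u)\to\sum_{j\in\mathbb Z}\delta(u-j-\frac12)$ in the sense of distributions, so that $\max\Omega\to\infty$. Inside phases I and IV, $\phi_{N,\kappa}'''\to0=\phi_\kappa'''$.*

For example, fix a rational $\kappa$. For all but countably many $s$ in phases II and III, $\bar n(s)$ is irrational. The limit points of $\phi_{N,\kappa}'''(s)/\phi_\kappa'''(s)$ then fill the whole interval $[\min\Omega,\max\Omega]$.

**Result 4 (Lee–Yang zeros).** *Let $Z(\mu)=\langle e^{-N^3\mu s}\rangle$. There is a constant $C$ such that, for large $N$, every point of $[0,\mu_3]$ lies within $C/N$ of a zero of $Z$, and no zero has $|\mathrm{Im}\,\mu|<1/(CN)$. Inside phases I and IV, $N$ times the distance to the nearest zero tends to infinity.*

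The zeros thus approach a whole segment of the real axis, although the limiting free energy is singular at no more than three points.

The mechanism is that the delta peak absorbs the sites of the crystal one at a time. This adds to $\ln\mathcal P_{N,\kappa}$ a term of order $1$ whose period in $s$ is of order $1/N$. Three derivatives make it as large as the leading term. The delicate point is to show that thermal fluctuations do not erase it at any $\alpha$, and (11) does this.

Oscillating terms of order $1$ are known for multi-cut random matrices [8, 9] and for gap probabilities of two-dimensional Coulomb gases [10]. There they are given by theta functions, which grow at most like $e^{Cy^2}$ in the imaginary direction. By (11), $\Theta$ is of a different kind. Periodic factors in the asymptotics of difference-differential equations appear already in the work of de Bruijn [11]. To our knowledge, only the leading exponent was previously known for the large deviations of (3).

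Section 2 reduces the problem to two blocks of particles. Section 3 treats one block pushed by a wall and constructs $\Theta$, whose growth is found in Section 4. Sections 5 and 6 treat the generating function and the density, and Section 7 concludes. Two appendices cover the infinite block and the strong coupling limit.

## 2. The general setup: two blocks of particles

Let $p(v)=\sqrt{\gamma/2\pi}\,e^{-\gamma v^2/2}$, and let $X_1,X_2,\dots$ be independent, with $X_j$ of density $p(v-j+\frac12)$. By (2), the ordered positions have the law of $\frac{4\alpha}{N}(X_j-\frac N2)$ conditioned on $X_1<\dots<X_N$. Following [1, 4], we set $G_0=1$ and

$$G_n(u)=\mathrm{Prob}(u<X_1<\dots<X_n)=\int_u^\infty p(v-\tfrac12)\,G_{n-1}(v-1)\,dv,\qquad P_n=G_n(-\infty).\tag{13}$$

*The infinite block.* The following facts are proved in Appendix A. There are constants $0<\lambda\le1\le c<\infty$ such that $P_n/\lambda^n$ increases to $c$. The functions $F_n=\lambda^{-n}G_n$ are entire and converge uniformly on every horizontal strip to a function $F=F_\infty$. On the real axis $0<F/c\le F_n\le c$. Moreover,

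$$-\lambda F'(u)=p(u-\tfrac12)F(u-1),\tag{14}$$

$$|F_n(x+iy)|\le\exp\big[\tfrac23\gamma|y|^3+C(1+|y|)\big],\qquad 0\le n\le\infty,\tag{15}$$

$$F(x+iy)\to c\quad\text{when } x<0 \text{ and } x^2-y^2\to+\infty.\tag{16}$$

We define the constant $B$ and record an identity that follows by expanding the cubes:

$$B=\sqrt{\frac{2}{\pi\gamma}}\,\frac{e^{\gamma/24}}{\lambda},\qquad \frac{p(u-\frac12)}{\lambda}=\frac{\gamma B}{2}\,e^{-\gamma[u^3-(u-1)^3]/6}.\tag{17}$$

*The generating function.* We split the gas in two, as was done for the bulk gap in [12]. Write $N_b=\kappa_bN$ and $t=N\mu/(4\alpha)$. The observable (3) satisfies

$$N^3\mu s=\gamma t\Big[\tfrac12N_lN_r+\sum_{j>N_l}\big(X_j-j+\tfrac12\big)\Big].$$

The weight $e^{-N^3\mu s}$ therefore shifts the Gaussians of the right block by $-t$. After this shift, each block must be ordered and we need $(X_{N_l+1}-N_l)+(N_l-X_{N_l})>t$. Reflecting the left block gives

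$$Z(\mu)=\frac{\lambda^N}{P_N}\,e^{\gamma N_rt(t-N_l)/2}\,W(t),\qquad W=-I',\qquad I(t)=\int_{\mathbb R}F_{N_r}(v)F_{N_l}(t-v)\,dv.\tag{18}$$

The centre of mass $\bar x$ is Gaussian with variance $N^{-3}$. It is independent of the relative positions, hence of $s-\kappa\bar x$. Consequently $\mathcal P_{N,\kappa}$ is positive and extends to an entire function, and

$$|Z(\mu+i\eta)|\le Z(\mu)\,e^{-N^3\kappa^2\eta^2/2},\qquad \mu,\eta\in\mathbb R.\tag{19}$$

*Identities for the rate function.* For $\mu>0$ let $\omega_r=\bar n_l/(\bar n_l+\bar n_r)$ and $\omega_l=1-\omega_r$. Equation (5) gives $d\Pi=\bar n_b\,d\nu_b$, whence

$$\frac{d\nu_b}{d\mu}=\frac{\omega_b}{4\alpha},\qquad \frac{ds}{d\mu}=-V,\qquad \phi_\kappa''=\frac1V,\qquad \phi_\kappa'''=-\frac{d\,\omega^3}{4\alpha V^3}.\tag{20}$$

The last formula holds away from the phase boundaries. In it, $d\in\{0,1,2\}$ is the number of partly condensed blocks and $\omega$ is their common value of $\omega_b$. In phase II we have $\omega_b=1/2$, and for $\mu\ge\mu_2$ both $\omega_b$ are at least $\epsilon$. It follows that inside phases II, III and IV, both $N\nu_b$ and $N|\nu_b-\kappa_b|$ tend to infinity. Finally,

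$$-\phi_\kappa(s)-\mu s=\frac\kappa2\mu^2-2\alpha\kappa(1-\kappa)\mu-\frac\gamma6\sum_{b}\big[\nu_b^3-(\nu_b-\kappa_b)_+^3\big],\tag{21}$$

because both sides vanish at $\mu=0$ and have $\mu$-derivative $-s$.

## 3. A single block pushed by a wall

From now on $z$ is a complex variable. Estimates in $z$ are uniform on each fixed disc $|z|\le R$, with constants that may depend on $R$.

### 3.1 An exact representation

We write the gaps between the particles near the wall as exponential variables. A representation of this Rényi type was used in [5] for particles outside the background. Let $E_1,E_2,\dots$ be independent exponential variables of mean $1$, and set

$$T_k=\sum_{j=1}^k\frac{E_j}{j},\qquad Y_{i,k}=\frac2\gamma\sum_{j=i}^k\frac{E_j}{j^2},\qquad Q_k=\frac\gamma2\sum_{i=1}^kY_{i,k}^2.\tag{22}$$

We claim that for integers $k\ge1$ and $0\le q\le\infty$, and for $\mathrm{Re}\,\theta>0$,

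$$F_{k+q}(k+\theta)=\frac{B^k}{k!^2}\,e^{-\gamma[(k+\theta)^3-\theta^3]/6}\;\mathbb E\big[e^{-2\theta T_k-Q_k}F_q(\theta+Y_{1,k})\big].\tag{23}$$

Take first $\theta$ real and $q$ finite. In (13) write $X_{k+1-i}=k+\theta+y_i$ with $y_1>\dots>y_k>y_{k+1}=0$. Then

$$G_{k+q}(k+\theta)=\prod_{i=1}^kp(\theta+i-\tfrac12)\int e^{-\gamma\sum_i(\theta+i-\frac12)y_i-\frac\gamma2\sum_iy_i^2}\,G_q(\theta+y_1)\,dy .$$

Substitute $y_j-y_{j+1}=2E_j/(\gamma j^2)$. The Jacobian is $(2/\gamma)^k/k!^2$, and

$$\gamma\sum_i(i-\tfrac12)y_i=\sum_jE_j,\qquad \gamma\sum_iy_i=2T_k .$$

The product in front telescopes by (17), which gives (23). Complex $\theta$ and $q=\infty$ follow by analytic continuation and dominated convergence, using (15).

Hardy's inequality, in the form $\sum_i(\sum_{j\ge i}a_j/j)^2\le4\sum_ja_j^2$ [13], gives

$$Q_k\le\frac8\gamma\sum_{j\le k}\frac{E_j^2}{j^2}.\tag{24}$$

Hence $Q_k$ and $Y_{1,k}$ increase almost surely to finite limits $Q$ and $Y$. The series $\sum_j(E_j-1)/j$ converges almost surely, so $ke^{-T_k}$ has a limit $\mathcal E\in(0,\infty)$. For $a>0$,

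$$\mathbb E\big[(ke^{-T_k})^a\big]=k^a\prod_{j\le k}\frac{j}{j+a}\to\Gamma(1+a).$$

Thus every positive power of $ke^{-T_k}$ is uniformly integrable, and $\mathbb E[\mathcal E^a]=\Gamma(1+a)$.

### 3.2 The three regimes

Define

$$g(u)=\frac{B^ue^{-\gamma u^3/6}}{\Gamma(u+1)^2},\qquad \Theta_q(\theta)=B^{-\theta}e^{\gamma\theta^3/6}\;\mathbb E\big[\mathcal E^{2\theta}e^{-Q}F_q(\theta+Y)\big].\tag{25}$$

By (15), the $F_q$ are uniformly bounded, hence uniformly Lipschitz, on horizontal strips. Since $\Gamma(k+\theta+1)\sim k!\,k^\theta$, equation (23) and uniform integrability give

$$\frac{F_{k+q}(k+\theta)}{g(k+\theta)}\to\Theta_q(\theta),\qquad k\to\infty,\tag{26}$$

uniformly in $q\le\infty$ and in $\theta$ in compact subsets of $\mathrm{Re}\,\theta>0$. Also $\Theta_q\to\Theta_\infty$ locally uniformly.

Applying (26) in two ways to $F_{k+1+q}(k+1+\theta)$ shows that $\Theta_{q+1}(\theta+1)=\Theta_q(\theta)$. Hence $\Theta=\Theta_\infty$ extends to an entire function of period $1$. Likewise $\Psi(\theta)=\Theta_q(\theta+q)$ does not depend on the finite integer $q>-\mathrm{Re}\,\theta$, and is entire. By (25), both functions are positive on $\mathbb R$.

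Now let $u$ be real and $\min(u,n)\to\infty$. Then

$$F_n(u+z)=\begin{cases}g(u+z)\,[\Theta(u+z)+o(1)],&\text{(a) } n-u\to+\infty \text{ or } n=\infty,\\ g(u+z)\,[\Psi(u-n+z)+o(1)],&\text{(b) } u-n \text{ bounded},\\ g_n(u+z)\,[1+o(1)],&\text{(c) } u-n\to+\infty,\end{cases}\tag{27}$$

where

$$g_n(u)=\frac{B^n\,\Gamma(2u-2n+1)}{n!\,\Gamma(2u-n+1)}\,e^{-\gamma[u^3-(u-n)^3]/6}.$$

For (a), use (26) with $k=\lfloor u-R\rfloor-1$. For (b), use it with $k=n-q$ and $q$ large and fixed.

For (c), take $k=n$, $q=0$ and $\theta=u+z-n=x+iy$ in (23). If $Q_n$ is omitted, the right side equals $g_n(u+z)$, because $\mathbb E[e^{-2\theta T_n}]=\prod_{j\le n}j/(j+2\theta)$. Under the normalised weight $e^{-2xT_n}$, the $E_j$ are independent exponentials of mean $j/(j+2x)$. By (24), the relative error is therefore at most

$$\frac{\mathbb E[e^{-2xT_n}Q_n]}{|\mathbb E[e^{-2\theta T_n}]|}\le\frac{16}\gamma\sum_{j\ge1}\frac1{(j+2x)^2}\;\prod_{j\ge1}\Big(1+\frac{4y^2}{(j+2x)^2}\Big)^{1/2}\le\frac{8\,e^{y^2/x}}{\gamma x},$$

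which tends to zero.

### 3.3 A form common to all regimes

For $u>0$ and finite $n$, set

$$m=\min(u,n),\qquad \xi=(u-n)_+,\qquad A=\frac\gamma2(u^2-\xi^2),\qquad L=2\ln\Big(1+\frac m{2\xi+1}\Big).$$

Define an entire function $h$, with $h(0)=1$, by

$$F_n(u+z)=F_n(u)\,e^{-(A+L)z-\gamma mz^2/2}\,h(z).\tag{28}$$

From (27) and $\Gamma(a+z)/\Gamma(a)\sim a^z$ we get

$$h(z)=B^ze^{-\gamma z^3/6}\,\frac{\Theta(u+z)}{\Theta(u)}+o(1)\ \ \text{in (a)},\qquad h(z)=1+o(1)\ \ \text{in (c)}.\tag{29}$$

In regime (b) the first formula holds with $\Theta(u+\cdot)$ replaced by $\Psi(u-n+\cdot)$, and with the extra factor $(2\xi+1)^{-2z}e^{-\gamma(\xi^2z+\xi z^2)/2}$, where $\xi$ is bounded. Every sequence with $m\to\infty$ has a subsequence in one of the three regimes. Hence, for all sufficiently large $m$,

$$|h(z)|\le C\quad(|z|\le R),\qquad h(x)\ge1/C\quad(-R\le x\le R).\tag{30}$$

We need two consequences. First, for large $n$, all real $x$ and $|y|\le R$,

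$$|F_n(x+iy)|\le C\,e^{\gamma y^2\min(x_+,n)/2}\,F_n(x).\tag{31}$$

For large $x$ this follows from (28) and (30) with $u=x$. For $x$ bounded above, $F_n(x)$ is bounded below and (15) applies.

Second, for large $m$, $|z|\le R$ and real $|v|\ge1$,

$$e^{-\gamma mv^2/2}\,|h(z+v)|\le e^{-\gamma m|v|/4}.\tag{32}$$

To prove this, write $z=x+iy$ and $f(v)=e^{-\gamma mv^2/2}h(x+v)$. Marginals of log-concave functions are log-concave [14], so $F_n$ is log-concave on $\mathbb R$. By (28), so is $f$. By (30), $1/C\le f(0)\le C$ and $f(\pm1)\le Ce^{-\gamma m/2}$. Therefore $f(v)\le C(C^2e^{-\gamma m/2})^{|v|}$ for $|v|\ge1$. Since $x\mapsto\min(x_+,n)$ is $1$-Lipschitz, (28) and (31) give $|h(z+v)|\le Ce^{C|v|}h(x+v)$. Together these bounds give (32) for large $m$.

## 4. The periodic function $\Theta$

Let $\mathcal M(y)$ denote the maximum in (11).

### 4.1 The upper bound

By periodicity it suffices to bound $\Theta(x+iy)$ for $|y|+1\le x\le|y|+2$. There $\mathrm{Re}\,(x+iy)^3=-2|y|^3+O(1+|y|)$. Equations (25) and (15) give

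$$|\Theta(x+iy)|\le\Gamma(1+2x)\exp\Big[-\frac\gamma3|y|^3+\frac{2\gamma}3|y|^3+C(1+|y|)\Big].$$

Hence $\ln\mathcal M(y)\le\gamma y^3/3+O(y\ln y)$.

### 4.2 The lower bound

The ratio $H=F/g$ is analytic in the upper half-plane. Along a horizontal line it approaches $\Theta$ on the far right. We will show that on a high line it is very large at a point on the left, and that (14) carries this size to the right.

Take $u_0=-y-1+iy$ with $y$ large. By (16), $F(u_0)\to c$. Since $\mathrm{Re}\,u_0^3=2y^3+O(y)$, Stirling's formula gives

$$\ln|H(u_0)|=\frac\gamma3y^3+O(y\ln y).\tag{33}$$

By (17), $\lambda^{-1}p(u-\frac12)g(u-1)=\frac\gamma2u^2g(u)$. With $\psi=\Gamma'/\Gamma$, equation (14) becomes

$$H(u-1)=H(u)-\frac2{\gamma u^2}\Big[H'(u)+\big(\ln B-2\psi(u+1)\big)H(u)\Big].\tag{34}$$

Put $H_j(z)=H(u_0+j+z)$ for $|z|\le1$. Then (34) reads $H_{j-1}=(1-\mathcal D_j)H_j$, where $\mathcal D_j=a_j(z)\partial_z+b_j(z)$ has analytic coefficients. Let $\delta_j=\sup_{|z|\le1}(|a_j|+|b_j|)$.

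Stirling's formula and the reflection formula give $\psi(u+1)=O(\ln(2+|u|))$ for $\mathrm{Im}\,u\ge1$. Hence

$$\delta:=\sum_{j\ge1}\delta_j\le C\sum_{j\ge1}\frac{\ln|u_0+j|}{|u_0+j|^2}=O\Big(\frac{\ln y}y\Big).$$

Now expand $H_0=(1-\mathcal D_1)\cdots(1-\mathcal D_J)H_J$. In a term with $q\ge1$ operators, apply Cauchy's estimate $q$ times, shrinking the radius by $1/q$ each time. This gives

$$|\mathcal D_{j_1}\cdots\mathcal D_{j_q}H_J(0)|\le q^q\,\delta_{j_1}\cdots\delta_{j_q}\sup_{|z|\le1}|H_J(z)|.$$

The sum of $q^q\delta_{j_1}\cdots\delta_{j_q}$ over $j_1<\dots<j_q$ is at most $q^q\delta^q/q!\le(e\delta)^q$. For large $y$ we have $e\delta\le1/2$, and so

$$|H(u_0)|\le2\sup_{|z|\le1}|H_J(z)|\qquad\text{for every } J.$$

Let $J\to\infty$ at fixed $y$. By (27a) with $n=\infty$, we obtain $|H(u_0)|\le2\mathcal M(y+1)$. With (33), this completes the proof of (11).

### 4.3 Consequences

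The function $\Omega$ has mean $1$ because $\ln\Theta$ is periodic on $\mathbb R$. If $\Omega$ were constant, $\ln\Theta$ would be a periodic polynomial, hence constant, contradicting (11). For the same reason no derivative of $\ln\Theta$ vanishes identically.

The function $\Theta$ also has complex zeros. Otherwise, having finite order, it would be the exponential of a polynomial by Hadamard's theorem, and the same contradiction would follow.

## 5. The generating function in the grand-canonical ensemble

For $\mu>0$ we apply Section 3.3 to each block, with $n=N_b$ and $u=u_b=N\nu_b$. By (5), $u_l+u_r=t$, and both blocks have the same $A=\gamma N^2\Pi$. Denote their other data by $m_b=N\bar n_b$, $L_b$ and $h_b$. Set $M=m_l+m_r$ and $\bar L=\omega_lL_l+\omega_rL_r$, with $\bar L=0$ for $\mu\le0$. Note that $0\le\bar L\le2\ln(1+N)$.

Define an entire function $\Xi$, with $\Xi(0)=1$, by

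$$Z\Big(\mu+\frac{4\alpha z}N\Big)=Z(\mu)\exp\Big[-4\alpha N^2sz-\bar Lz+\frac{\gamma NV}2z^2\Big]\,\Xi(z).\tag{35}$$

By (6) and (18), $\Xi(z)=W(t+z)/W(t)$ for $\mu\le0$, while for $\mu>0$

$$\Xi(z)=\frac{W(t+z)}{W(t)}\,e^{S(z)},\qquad S(z)=(A+\bar L)z+\frac{\gamma\,m_lm_r}{2M}z^2 .$$

We will prove that *for large $N$, $\Xi$ is bounded on each disc uniformly in $\mu\in\mathbb R$*, and that inside a phase

$$\Xi(z)=\Big[B^{\omega z}e^{-\gamma\omega^3z^3/6}\,\frac{\Theta(N\bar n+\omega z)}{\Theta(N\bar n)}\Big]^d+o(1).\tag{36}$$

For $d=0$ this means $\Xi\to1$. By passing to subsequences, it suffices to treat two cases.

### 5.1 The case $N\mu$ bounded above

Write $W(t+z)=\int(-F_{N_r}'(v))\,F_{N_l}(t+z-v)\,dv$. We have $0\le-F_{N_r}'(v)\le c\lambda^{-1}p(v-\frac12)$, so $W(t+z)$ is bounded by (15). Restricting the integral to $v>t/2$ gives $W(t)\ge F_{N_r}(t/2)F_{N_l}(t/2)$, which is bounded below. When $\mu>0$, the coefficients of $S$ are bounded as well. Hence $\Xi$ is bounded.

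Inside phase I we have $t\to-\infty$. Dominated convergence and (16) give $W(t+z)\to c^2$, so $\Xi\to1$.

### 5.2 The case $N\mu\to+\infty$

For each block, $\gamma m_b^2/2\le A\le\gamma u_b^2/2$. One of the $u_b$ is at least $t/2$, so $A\to\infty$. It follows that both $m_b\to\infty$ and that $M=o(A)$.

By (31) and the Gaussian decay of $F_n$ at $+\infty$, we may shift the contour in (18):

$$I(t+z)=\int_{\mathbb R}F_{N_r}(u_r+\omega_rz+v)\,F_{N_l}(u_l+\omega_lz-v)\,dv .$$

Insert (28). The terms $Av$ cancel, and so do the terms in $zv$, because $m_r\omega_r=m_l\omega_l$. We obtain

$$I(t+z)=F_{N_r}(u_r)F_{N_l}(u_l)\,e^{-S(z)}\int_{\mathbb R}e^{-\gamma Mv^2/2-(L_r-L_l)v}\,h_r(\omega_rz+v)\,h_l(\omega_lz-v)\,dv.\tag{37}$$

Here $L_r-L_l=O(\ln M)=o(\sqrt M)$. By (32), the region $|v|\ge1$ contributes an amount exponentially small in $M$. On $|v|\le1$ the functions $h_b$ are uniformly bounded and Lipschitz, by (30) and Cauchy's estimate. The last integral therefore equals

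$$\sqrt{2\pi/(\gamma M)}\;\big[h_r(\omega_rz)h_l(\omega_lz)+o(1)\big].$$

The bracket is analytic and bounded on discs, so its derivative is bounded. Since $S'(z)=A+O(M)$, differentiating gives

$$W(t+z)=A\sqrt{\frac{2\pi}{\gamma M}}\,F_{N_r}(u_r)F_{N_l}(u_l)\,e^{-S(z)}\big[h_r(\omega_rz)h_l(\omega_lz)+o(1)\big].\tag{38}$$

Thus $\Xi(z)=h_r(\omega_rz)h_l(\omega_lz)+o(1)$, which is bounded. Inside a phase, the partly condensed blocks are in regime (a) and the others are in regime (c). Equation (29) then gives (36).

### 5.3 The zeros

Since $\Xi(0)=1$ and $\Xi$ is uniformly bounded on the unit disc, it has no zero in a smaller fixed disc. This gives the zero-free strip of Result 4. The statement for phases I and IV follows from $\Xi\to1$.

Let $\zeta_0$ be a zero of $\Theta$, and set $R=(|\mathrm{Im}\,\zeta_0|+2)/\epsilon$. Any sequence inside phase II or III has a subsequence along which $\omega$ and $N\bar n \bmod 1$ converge. The limit of (36) then equals $1$ at $z=0$ and has a zero in $|z|<R$. By Hurwitz's theorem, $\Xi$ eventually has a zero there too.

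Consequently there is a constant $K$ with the following property. If $N\ge K$ and $\mu\in[0,\mu_3]$ is at distance at least $K/N$ from the phase boundaries, then $Z$ has a zero within $4\alpha R/N$ of $\mu$. For large $N$, every point of $[0,\mu_3]$ is within $4K/N$ of such a $\mu$. This proves Result 4.

## 6. The distribution of $s$ and its derivatives

Let $s'=s-4\alpha Vz/N$. By (19), the inversion formula

$$\mathcal P_{N,\kappa}(s')=\frac{N^3}{2\pi i}\int Z(\mu')\,e^{N^3\mu's'}\,d\mu'$$

holds on any vertical line, also for complex $s'$. Choose $\mu'=\mu+4\alpha(z+iy)/N$ with $y$ real, and use (35):

$$\mathcal P_{N,\kappa}(s')=\frac{4\alpha N^2}{2\pi}\,Z(\mu)\,e^{N^3\mu s'-\gamma NVz^2/2-\bar Lz}\int_{\mathbb R}e^{-\gamma NVy^2/2-i\bar Ly}\,\Xi(z+iy)\,dy.\tag{39}$$

In terms of $\Xi$, the bound (19) reads

$$|\Xi(\zeta)|\le\Xi(\mathrm{Re}\,\zeta)\,e^{\gamma N(V-\kappa^2)(\mathrm{Im}\,\zeta)^2/2}.$$

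So for $|y|$ larger than a constant depending on $R$ and $\epsilon$, the integrand is at most $Ce^{-\gamma N\kappa^2y^2/4}$ in modulus. On the remaining interval $\Xi$ is uniformly bounded and Lipschitz, and $\bar L=o(\sqrt N)$. Uniformly in $s\in\mathbb R$, we obtain

$$\mathcal P_{N,\kappa}(s')=\sqrt{\frac{N^3}{2\pi V}}\;Z(\mu)\,e^{N^3\mu s'-\gamma NVz^2/2-\bar Lz}\,\big[\Xi(z)+o(1)\big].\tag{40}$$

### 6.1 The prefactor

Put $z=0$ in (40), and use (18) with $\lambda^N/P_N\to1/c$. Inside phase I, $W(t)\to c^2$. Inside the other phases, $W(t)$ is given by (38), with $A=\gamma N^2\Pi$, $M=N(\bar n_l+\bar n_r)$ and, by (27),

$$F_{N_b}(u_b)\sim R_{N_b}(u_b)\,e^{-\gamma N^3[\nu_b^3-(\nu_b-\kappa_b)_+^3]/6}.$$

In each case (21) combines the exponentials into $e^{-N^3\phi_\kappa(s)}$. The remaining factors are those stated in Result 2, whose proof is now complete.

### 6.2 The derivatives

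On a small fixed disc, the bracket in (40) stays within $1/2$ of $1$. Its logarithm $\ell(z)$ is therefore analytic and bounded there, so $\ell^{(j)}(0)=O(1)$ for each $j$. Since $\partial_{s'}=-\frac N{4\alpha V}\partial_z$, we find

$$\begin{gathered}\phi_{N,\kappa}'=-\mu+\frac{\ell'(0)-\bar L}{4\alpha VN^2},\qquad \phi_{N,\kappa}''=\frac1V-\frac{\ell''(0)}{\gamma V^2N},\\ \phi_{N,\kappa}^{(j)}=-\frac{N^{j-3}\,\ell^{(j)}(0)}{(-4\alpha V)^j}\quad(j\ge3).\end{gathered}\tag{41}$$

This proves (8). At $\mu=0$, equation (40) gives $\phi_{N,\kappa}=O(N^{-3}\ln N)$. Integrating the first bound in (8) from that point gives the estimate on $\phi_{N,\kappa}-\phi_\kappa$.

Inside phases I and IV, $\ell\to0$, so $\phi_{N,\kappa}'''\to0$. Inside phases II and III, (36) gives

$$\ell''(0)=d\,\omega^2(\ln\Theta)''(N\bar n)+o(1),\qquad \ell'''(0)=-\gamma\,d\,\omega^3\,\Omega(N\bar n)+o(1).$$

By Section 4.3, the first formula shows that the rate $1/N$ in (8) is attained on every interval of these phases. Inserting the second in (41) and comparing with (20) gives (12). Together with Appendix B, this proves Results 1 and 3. In the same way, for $j\ge4$ the maximum of $|\phi_{N,\kappa}^{(j)}|$ on such an interval is of exact order $N^{j-3}$.

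### 6.3 The relation to the distribution of $x_{\max}$

By reflection, $\mathrm{Prob}(x_{\max}<w)=G_N(u)/P_N$ with $u=N(2\alpha-w)/(4\alpha)$. For fixed $|w|<2\alpha$, regime (a) of (27) gives

$$\mathrm{Prob}(x_{\max}<w)\sim\frac{B^u\,\Theta(u)}{c\,\Gamma(u+1)^2}\,\exp\Big[-N^3\frac{(2\alpha-w)^3}{24\alpha}\Big].\tag{42}$$

This replaces the error $O(N^2)$ in the exponent of [4] by $o(1)$. By (29), the third derivative of $-N^{-3}\ln\mathrm{Prob}(x_{\max}<w)$ is $-\Omega(u)/(4\alpha)+o(1)$.

The limit law $F_\alpha$ of [4] is given by $F_\alpha(2\alpha-4\alpha u)=F(u)/c$, so its left tail is asymptotic to $g(u)\Theta(u)/c$. A non-constant periodic function thus takes the place of a tail constant.

## 7. Conclusion

For fixed $\alpha>0$ and $\kappa$ away from $0$ and $1$, the large deviation form of [7] holds with exactly two derivatives. In phases II and III the third derivative is multiplied by the oscillating function $\Omega$. This function is the same in both phases, for every $\kappa$, and for a hard wall. The third derivatives found in [7] describe the finite system only after averaging over these oscillations.

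Formula (25) determines $\Theta$, but we have no closed form for it, and we have not estimated the size of the oscillation as $\alpha\to0$. Our proof uses the harmonic trap and the linearity of the observable. It would be interesting to know whether the same $\Theta$, with a local value of $\gamma$, appears for other convex traps and other truncated statistics.

## Appendix A. The infinite block

The exponential behaviour of $P_n$ is classical [1, 2], and a monotonicity argument of the kind below is used in [5]. We include a proof because we need bounds in the complex plane.

*Monotonicity.* Let $r_n=G_{n+1}/G_n$. By (13), $r_n(u)$ is the average of $r_{n-1}(v-1)$ over $v>u$, with a positive weight that does not depend on $u$. Since $r_0=G_1$ is decreasing, every $r_n$ is non-increasing. Thus $r_n\le\lambda_n:=P_{n+1}/P_n$, and the same averaging gives $\lambda_n\le\lambda_{n-1}$.

It follows that $G_n/P_n$ decreases to a function $\bar G$, and $\lambda_n$ decreases to a number $\lambda\le1$. Confining each $X_j$ to $(j-1,j)$ shows that $\lambda\ge\mathrm{Prob}(0<X_1<1)>0$. In the limit, (13) gives

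$$\lambda\bar G(u)=\int_u^\infty p(v-\tfrac12)\bar G(v-1)\,dv,\qquad \lambda=\int_{\mathbb R}p(v-\tfrac12)\bar G(v-1)\,dv.\tag{A.1}$$

So $\bar G(-\infty)=1$. If $\bar G>0$ on $(-\infty,a)$, then (A.1) shows that $\bar G>0$ on $(-\infty,a+1)$. Hence $\bar G>0$ everywhere.

*The constant $c$.* Imposing $X_n<n<X_{n+1}$ gives

$$P_{n+k}\ge G_n(0)G_k(0)\ge\bar G(0)^2P_nP_k .$$

Iterating, $P_{jn}\ge(\bar G(0)^2P_n)^j$. Taking $j$-th roots and letting $j\to\infty$ gives $\bar G(0)^2P_n\le\lambda^n$. Since $\lambda_n\ge\lambda$, the sequence $P_n/\lambda^n$ increases to a limit $c\le\bar G(0)^{-2}$. On the real axis, therefore, $F_n\to F=c\bar G$ and $\bar G\le F_n\le c$. Equation (14) follows from (A.1).

*Complex arguments.* Set $D_0=1$ and

$$D_j(u)=\int_0^\infty p(u-v-\tfrac12)\,D_{j-1}(u-v-1)\,dv .$$

For real $u$ this is $\mathrm{Prob}(u>X_1>\dots>X_j)$. Writing $\int_u^\infty=\int_{\mathbb R}-\int_{-\infty}^u$ in (13) and iterating gives

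$$F_n=\sum_{j=0}^n(-\lambda)^{-j}\,\frac{P_{n-j}}{\lambda^{n-j}}\,D_j .\tag{A.2}$$

By induction, $D_j$ is entire and $|D_j(x+iy)|\le e^{j\gamma y^2/2}D_j(x)$.

If $X_1>\dots>X_j$, then $\sum_i(i-\frac{j+1}2)X_i\le0$. This Gaussian variable has mean $(j^3-j)/12$ and variance $(j^3-j)/(12\gamma)$. Hence $D_j(x)\le e^{-\gamma(j^3-j)/24}$. So (A.2) converges uniformly on horizontal strips to $F=c\sum_j(-\lambda)^{-j}D_j$. With $a^2=y^2+C$ and $C$ large enough,

$$|F_n(x+iy)|\le c\sum_{j\ge0}2^{-j}e^{\gamma(ja^2/2-j^3/24)}\le2c\,e^{2\gamma a^3/3},$$

which is (15). For $x<0$ we also have $D_j(x)\le\prod_{i\le j}\mathrm{Prob}(X_i<x)\le e^{-j\gamma x^2/2}$, which gives (16).

## Appendix B. The strong coupling limit

Let $\gamma\to\infty$. Then $\lambda\to1$, so $\gamma^{-1}\ln B\to1/24$. By (A.1), $\bar G(u)\ge1-\lambda^{-1}\mathrm{Prob}(X_1<u)$. Hence $\bar G(0)\to1$ and $c\to1$, and eventually $\bar G(1/2)\ge1/3$. Using (A.1) again, together with $\bar G\le G_1$,

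$$\tfrac13\,\mathrm{Prob}(u<X_1<\tfrac32)\le\bar G(u)\le\mathrm{Prob}(u<X_1).$$

Thus $\gamma^{-1}\ln F(u)\to-\frac12(u-\frac12)_+^2$ uniformly on $[0,5/4]$.

For $0<\theta\le1$, the expectation in (25) with $q=\infty$ is at most $2F(\theta)$. The variables $\mathcal E$, $\gamma Y$ and $\gamma Q$ do not depend on $\gamma$. Choose $K$ such that the event $\{\mathcal E\ge1,\ \gamma Y\le K,\ \gamma Q\le K\}$ has probability $\rho>0$. The expectation is then at least $\rho\,e^{-K/\gamma}F(\theta+K/\gamma)$. Uniformly on $(0,1]$, we conclude that

$$\frac1\gamma\ln\Theta(\theta)\to\frac{\theta^3}6-\frac\theta{24}-\frac12\Big(\theta-\frac12\Big)_+^2 .$$

The limit and its first two derivatives take the same values at $0$ and $1$. The third derivative of its periodic extension is therefore $1-\sum_j\delta(\theta-j-\frac12)$. This gives the limit of $\Omega$ stated in Result 3. A sequence of functions bounded above cannot have that limit, so $\max\Omega\to\infty$.
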